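\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\mathrm d}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\tl}{\underline t_f}
\newcommand{\tu}{\overline t_f}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{rem}[teo]{Remark}
\newtheorem{pro}[teo]{Proposition}
\newtheorem{defn}[teo]{Definition}
\numberwithin{equation}{section}

\title{The timing of life history events in a steadily shifting season:\\
cohort formation and the cost of adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the timing model of Iwasa and Levin, extended to soft disturbances by Bertacchi, Zucca and Ambrosini, early
individuals have a competitive advantage but may be killed by a randomly timed disturbance. The evolutionarily
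stable strategy (ESS) spreads arrivals over a continuum of dates. We ask what replaces it when the climate keeps
changing. We consider an infinite asexual population, with diffusive mutations of small size $\eps$, in a bounded
season which moves earlier by $c\eps$ per generation. The date of the disturbance has a bounded density $f$.

If the season advances ($c>0$), we prove that every population repeatedly gathers a fixed fraction of its members
in a window of width $O(\eps)$. If $f$ is single-peaked, every distribution which can persist in the limit $\eps\to0$
consists of finitely many synchronous cohorts, which obey an explicit recursion. If the season recedes or stands still,
exactly one distribution can persist, and it has no cohort except possibly at the earliest date. For subcritical
competition $a$ and a single-peaked $f$ which is Lipschitz and positive on its support, a slow advance gives a
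number of cohorts of order $\exp(a/(3c^2))$ and changes the average fitness by $O(c^6)$, whereas a slow retreat
causes a loss of order $c^2$. We do not prove that every population settles on a persistent distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

A migratory bird which reaches its breeding grounds before its competitors gets the better territory. It is also more
likely to be there when a late frost strikes. The same conflict governs emergence, germination and flowering.
As the climate warms, the whole season in which this conflict takes place moves through the calendar, and one would
like to know whether natural selection can follow it, in what form, and at what cost.

Iwasa and Levin \cite{IL} showed that in a fixed climate the conflict is resolved by asynchrony: individuals spread over a
range of dates, all of which give the same fitness. Bertacchi, Zucca and Ambrosini \cite{BZA} determined this
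evolutionarily stable strategy (ESS) when an exposed individual survives the disturbance with probability $p$. They found a
critical strength of competition $a_M(p)$, above which part of the population arrives at the earliest possible date.
They also examined a sudden change of climate, for a population which either adopts the new ESS or retains the old one.
Neither case describes a population which is adapting while the climate goes on changing. This is the case we study.
We keep the fitness function of \cite{BZA}, make the arrival date heritable up to small mutations, and let the season move
at constant speed.

Adaptation to a steady environmental change has a classical theory when fitness has a moving optimum
\cite{LL}. An asexual population with small mutations concentrates at one trait value behind the optimum. It pays a
\emph{lag load}, which for diffusive mutations is quadratic in the speed and does not depend on the direction
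(see \cite{FM,G}, and \cite{DSR} for several optima). In the timing model there is no optimum to follow, since the value of
a date depends on the dates chosen by the others. The effect of territorial competition on the response to a shifted
resource peak has been studied in \cite{JJ,DK}. To our knowledge, the fate of the mixed strategies of \cite{IL,BZA} under
a sustained shift has not been determined.

We find that the answer depends on the direction of the shift. The reason is that a slightly earlier mutant gains
almost nothing when arrivals are spread out, while inside a synchronous cohort it overtakes all the other members.
Cohorts are therefore the means by which a population moves to earlier dates, and a given speed requires a
given cohort size. It is known that selection by rank turns a single cluster into a travelling front of
Fisher--KPP type \cite{PGHL,Kl}. We prove that in the timing model such clusters are forced to form, and we determine
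how the rest of the population is arranged behind the first one. In doing so we use the logarithmic transformation of the
Hamilton--Jacobi approach to selection and mutation \cite{DJMP,PB}. In our setting the limiting fitness jumps at each cohort,
and we work with time averages and explicit barriers instead of a limiting equation.

The paper is organized as follows. Section~\ref{sec:model} introduces the dynamics and the \emph{sustainable}
strategies, those near which a population with small mutations can remain for a long time.
Section~\ref{sec:main} states the results. Theorem~\ref{th:cohort} shows that an advancing season creates
cohorts from every initial condition. Theorem~\ref{th:advance} shows that, for a single-peaked disturbance density,
every sustainable strategy is then a finite \emph{cascade} of cohorts, and that every nondegenerate cascade is sustainable.
Theorem~\ref{th:retreat} gives the unique sustainable strategy in a receding or fixed season.
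In Section~\ref{sec:uniform} we solve the case of a hard, uniformly distributed disturbance.
In Section~\ref{sec:slow} we count the cohorts and compute the lag load for slow changes, assuming $a<a_M(p)$ and a
regular density. Section~\ref{sec:discussion} discusses the biological meaning and the limits of the results.
All proofs are in Section~\ref{sec:proofs}.

\section{The model}\label{sec:model}

Dates are measured from the beginning of the season, which is an interval $[0,T]$. The date of the disturbance has a
bounded density $f$ on $[0,T]$. We write $D(y):=\int_0^yf$, and we denote by $\tl$ and $\tu$ the endpoints of the essential
support of $f$. We call $f$ \emph{single-peaked} if it is nondecreasing up to some date and nonincreasing from that date on;
in that case $f>0$ on $(\tl,\tu)$. The strength of competition is $a>0$, the probability of surviving the disturbance
is $p\in[0,1)$, and $q:=1-p$.

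A strategy is a probability measure $\mu$ on $[0,T]$. Put $s(y):=a\mu([0,y])$. As in \cite{BZA}, the expected
fitness of an individual arriving at $y$ is
\begin{equation}\label{eq:phi}
\phi_\mu(y)=e^{-s(y)}H(y),\qquad H(y):=p+\int_0^y\big(e^{qs(x)}-p\big)f(x)\dd x .
\end{equation}
The function $H$ is nondecreasing and Lipschitz, and $e^{-a}(p+qD)\le\phi_\mu\le1$. We set $s(0-):=0$ and
$\phi_\mu(0-):=p$. We shall use the functions
\[
k(s):=e^{-ps}-pe^{-s},\qquad h:=\frac1k,\qquad \Gamma(\sigma):=\int_0^\sigma h(s)\dd s,\qquad
B(\sigma):=\frac{\sigma}{1-e^{-\sigma}} .
\]
Here $0<k\le k(0)=q$. The function $B$ is increasing, $B(0):=1$, and $B(\sigma)>1+\sigma/2$ and $B(\sigma)-\sigma=B(\sigma)e^{-\sigma}<1$ for
$\sigma>0$.

In \cite{BZA} an ESS is a strategy $\mu$ such that $\phi_\mu$ is maximal at every point of $\supp(\mu)$.
By \cite[Section 3]{BZA} it is unique. The critical competition is given by $\Gamma(a_M)=1/p$, with $a_M=\infty$ if $p=0$.
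If $a\le a_M$, the ESS is absolutely continuous, has fitness
\[
\lambda_0:=\frac1{1+q\Gamma(a)},
\]
and satisfies $\lambda_0\Gamma(s(y))=\max\{0,\,D(y)-(\lambda_0-p)/q\}$. If $a>a_M$, it has an atom at $0$ and its
support contains the essential support of $f$.

If $\mu$ has a density $n$, then \eqref{eq:phi} gives $\phi_\mu'=-an\phi_\mu+k(s)f$, so that
\begin{equation}\label{eq:primitive}
a\int_0^y\phi_\mu\, n=p+\int_0^yk(s)f-\phi_\mu(y).
\end{equation}
We therefore define the \emph{average fitness} of an arbitrary strategy as
\[
\Lambda(\mu):=\frac1a\Big(p+\int_0^Tk(s)f-\phi_\mu(T)\Big).
\]
It is continuous in $(a,\mu)$, strategies being endowed with the weak topology, and $\Lambda\le1/a$.

\begin{rem}\label{rem:ties}
We call an atom a \emph{cohort}. In $\Lambda(\mu)$, a cohort of mass $\sigma/a$ at $y$ is counted with fitness $\phi_\mu(y-)/B(\sigma)$.
This is the average fitness of its members if they arrive in quick succession. In \cite{BZA} each of them is given the
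fitness $\phi_\mu(y)$ of the last one. Our dynamics only involves densities, so it needs no rule for ties.
\end{rem}

We now let the population evolve. Individuals die at rate $1$ and reproduce at a rate equal to their relative fitness,
so time is counted in generations. The date is inherited, and mutation acts as a diffusion with coefficient $\eps^2$.
The season, together with the law of the disturbance, moves earlier in the calendar by $c\eps$ per generation.
It \emph{advances} if $c>0$ and \emph{recedes} if $c<0$. Relative to the season, the density $n(t,y)$ of arrival
dates solves
\begin{equation}\label{eq:pde}
\begin{cases}
\partial_tn=\eps^2\partial_y^2n-c\eps\,\partial_yn+(v-1)n,\qquad v(t,\cdot):=\phi_{n(t)}/\Lambda(n(t)),\\
\eps\,\partial_yn=cn\quad\text{at }y=0\text{ and }y=T.
\end{cases}
\end{equation}
The boundary condition says that there is no flux out of the season. By a \emph{solution} we mean a positive classical
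solution with total mass $1$. Standard parabolic theory gives a global one for every positive continuous initial density.

\begin{defn}\label{def:sust}
A strategy $\mu$ is \emph{sustainable} (at speed $c$) if there are $\eps_i\to0$, $a_i\to a$, times $L_i$ with
$\eps_iL_i\to\infty$, and solutions $n_i$ of \eqref{eq:pde} with parameters $\eps_i,a_i$, such that
$n_i(t)\to\mu$ weakly, uniformly in $t\in[0,L_i]$.
\end{defn}

Thus a strategy which is not sustainable has a neighbourhood which, for small $\eps$, every solution leaves
within $O(1/\eps)$ generations. For $c\ne0$ this is the order of the time that the season needs to move by its own length.

\begin{pro}\label{pro:exist}
For every $\eps>0$ and every $c$, equation \eqref{eq:pde} has a stationary solution. All weak limit points of stationary solutions
as $\eps\to0$ are sustainable. In particular, sustainable strategies exist.
\end{pro}

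\section{Main results}\label{sec:main}

Put $b:=1+c^2/4$ and, if $c>0$, define $\sigma_c>0$ by
\[
B(\sigma_c)=b.
\]
Then $\sigma_c<a$ if and only if $c<c_*:=2\sqrt{B(a)-1}$. Our first result holds for all solutions, whether or not they settle down.

\begin{teo}\label{th:cohort}
Let $c>0$ and $0<m<\min\{1,\sigma_c/a\}$. There exist $R,L,\eps_0>0$ with the following property. If $\eps<\eps_0$, then for every
solution of \eqref{eq:pde}, every time interval of length $L/\eps$ contains a time at which some
interval of dates of length $R\eps$ has mass larger than $m$.
\end{teo}

To describe the whole population we use, for $c>0$, the function
\[
P(u):=\frac c2-\sqrt{b-u},\qquad u\le b .
\]
It is increasing and strictly convex, and $P(1)=0$.

\begin{defn}\label{def:cascade}
Let $c>0$. A \emph{cascade} is a strategy $\mu=\sum_{j=1}^K(\sigma_j/a)\delta_{y_j}$, with $K<\infty$, $\sigma_j>0$ and
$0\le y_1<\dots<y_K\le T$, such that for some $\lambda>0$ the function $v=\phi_\mu/\lambda$ satisfies:
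\begin{itemize}
\item[(C1)] $v(y_j-)=B(\sigma_j)$ for every $j$;
\item[(C2)] $v\le b$ on $[0,T]$, and $v(T)\le1$;
\item[(C3)] $v(y_1-)\ge b$, unless $y_1=T$;
\item[(C4)] $\int_{y_{j-1}}^{y_j}P(v(y))\dd y\le0$ for every $j\ge2$, with equality unless $v(y_j-)=b$ or $y_j=T$.
\end{itemize}
The cascade is \emph{nondegenerate} if every $y_j$ with $v(y_j-)=b$ lies in $(\tl,\tu)$.
\end{defn}

Condition (C1) forces $\lambda=\Lambda(\mu)$. Given $\lambda$, the definition is a recursion from left to right.
The relative fitness $v$ starts at $p/\lambda$ and rises as the risk of the disturbance passes. The first cohort arrives when
$v$ reaches $b$, and its arrival pushes $v$ below $1$. Then $v$ rises again, and the next cohort arrives when the integral
of $P(v)$ has returned to zero (or when $v$ reaches $b$, or the season ends). The process stops when $v$ can no longer
exceed $1$.

\begin{teo}\label{th:advance}
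Let $c>0$ and let $f$ be single-peaked.
\begin{enumerate}
\item Every sustainable strategy is a cascade. In particular, it has finite support.
\item Every nondegenerate cascade is sustainable.
\item If $c>c_*$, the only cascade is $\delta_T$. If $c<c_*$, every cascade has $y_1<T$ and $\sigma_1\ge\sigma_c$.
In any cascade, $\sigma_j\le\sigma_c$ whenever $y_j>0$.
\end{enumerate}
\end{teo}

Thus $c_*$ is the speed above which the population is left behind at the end of the season. Below this speed the leading cohort
has mass exactly $\sigma_c/a$, unless it sits at $0$. Neither $c_*$ nor $\sigma_c$ depends on $p$ or $f$.
If $p=0$, then (C1) excludes a cohort at $0$. Hence in this case the stationary solutions show that the fraction
$\min\{1,\sigma_c/a\}$ in Theorem~\ref{th:cohort} cannot be increased.

A receding season has a very different effect. Define
\[
\Theta:=\Gamma(a)+\frac{c^2}4h(a),\qquad
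\Psi(\sigma):=\Gamma(\sigma)+h(\sigma)\Big(\frac{e^{-p\sigma}B(\sigma)}p-1\Big)\quad(p>0).
\]
We shall see that $\Psi$ is strictly increasing, with $\Psi(0)=1/p$.

\begin{teo}\label{th:retreat}
Let $c\le0$. There is exactly one sustainable strategy $\mu$. Put $\sigma:=a\mu(\{0\})$ and $\lambda:=\Lambda(\mu)$.
\begin{enumerate}
\item If $p\Theta\le1$, then $\sigma=0$ and $\lambda=1/(1+q\Theta)$.
\item If $p>0$ and $1/p<\Theta<\Psi(a)$, then $\sigma\in(0,a)$ solves $\Psi(\sigma)=\Theta$, and $\lambda=p/B(\sigma)$.
\item If $p>0$ and $\Theta\ge\Psi(a)$, then $\mu=\delta_0$ and $\lambda=p/B(a)$.
\end{enumerate}
In the first two cases the remaining mass is absolutely continuous and is carried by an interval $[y_-,y_+]$, where
\begin{equation}\label{eq:retreat}
\begin{gathered}
D(y_-)=(\lambda-pe^{-\sigma})h(\sigma),\qquad 1-D(y_+)=\lambda\frac{c^2}4h(a),\\
D(y)-D(y_-)=\lambda\big(\Gamma(s(y))-\Gamma(\sigma)\big)\quad\text{for }y\in[y_-,y_+].
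\end{gathered}
\end{equation}
\end{teo}

If $p>0$ and $a<a_M$, there is thus a critical speed of retreat as well: a cohort at the earliest date appears exactly when
$c^2>4k(a)(1/p-\Gamma(a))$.

\begin{rem}\label{rem:ess}
If $c=0$ and $a\le a_M$, the strategy of Theorem~\ref{th:retreat} is the ESS. If $c=0$ and $a>a_M$, it is
not: either it is $\delta_0$, or $D(y_-)>0$, so the cohort at $0$ is followed by a pause during which the disturbance may
strike. The difference comes from the treatment of ties (Remark~\ref{rem:ties}). If $c<0$, arrivals end before $\tu$.
Hence, for single-peaked $f$, the ESS is sustainable if and only if $c=0$ and $a\le a_M(p)$.
\end{rem}

\subsection{Uniformly distributed disturbances}\label{sec:uniform}

When $f$ is uniform, the recursion for the sizes of the cohorts does not involve their dates. Let $A(u):=\int_1^uP$, which is positive for $u\neq1$.

\begin{pro}\label{pro:uniform}
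Let $p=0$ and $0<c<c_*$, and let $f$ be uniform on $[\tl,\tu]$. The relations
\[
\sigma_1^*=\sigma_c,\qquad A\big(B(\sigma^*_{j+1})\big)=A\big(B(\sigma_j^*)-\sigma_j^*\big)
\]
define a positive decreasing sequence with infinite sum, which depends only on $c$. In every cascade, $K$ is the least integer such that
$\sigma_1^*+\dots+\sigma_K^*\ge a$, and $\sigma_j=\sigma_j^*$ for $j<K$. If this inequality is strict, the cascade is unique,
$y_K\ge\tu$, and $1/\lambda=a+B(\sigma_K)-\sigma_K$.
\end{pro}

For instance, take $a=1$, $p=0$ and $[\tl,\tu]=[0,1]$, so that $c_*\approx1.53$. The ESS is uniform on $[1/2,1]$ and has
fitness $1/2$. For $c=-1$ the sustainable strategy is uniform on $[4/9,8/9]$ and has fitness $4/9$. For $c=1$ it consists
of three cohorts, of masses about $0.464$, $0.351$ and $0.185$. The first two arrive at about $0.65$ and $0.86$, the third
when the danger is over, and the fitness is about $0.523$.

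\subsection{Slow climate changes}\label{sec:slow}

As $c\downarrow0$ the cascades approach the ESS, but the number of cohorts grows much faster than the size $\sigma_c\sim c^2/2$
of the first one would suggest. Let
\[
\mathcal A(x):=\int_0^x\big(1-\sqrt{1-u}\big)\dd u,\qquad x\le1,
\]
and define $\Phi:(0,1]\to(0,1)$ by $\mathcal A(\Phi(x))=\mathcal A(-x)$. Its iterates $\Phi^j(1)$ are of order $1/j$, so
$\zeta:=\sum_{j\ge0}\Phi^j(1)^3$ is a finite absolute constant.

\begin{teo}\label{th:slow}
Let $a<a_M(p)$. Let $f$ be single-peaked, and Lipschitz and strictly positive on $[\tl,\tu]$. For each $c>0$ choose any cascade
$\mu_c$, with $K_c$ cohorts and average fitness $\lambda_c$. Then, as $c\downarrow0$, $\mu_c$ converges weakly to the ESS, and
\[
\log K_c=\frac a{3c^2}+O(1),\qquad\quad
\frac1{\lambda_c}=\frac1{\lambda_0}+\frac{p\,\zeta}{96}\,c^6+o(c^6).
\]
For fixed $j$, the mass of the $j$-th cohort is asymptotic to $\Phi^{j-1}(1)\,c^2/(2a)$.
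\end{teo}

The following table compares the sustainable strategies for small $|c|$, under the hypotheses of Theorem~\ref{th:slow}.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Season & Arrivals & $1/\lambda-1/\lambda_0$\\ \hline
receding, $c<0$ & absolutely continuous, ending before $\tu$ & $q\,h(a)\,c^2/4$\\ \hline
fixed, $c=0$ & the ESS & $0$\\ \hline
advancing, $c>0$ & $\exp(a/(3c^2)+O(1))$ cohorts & $p\,\zeta c^6/96+o(c^6)$\\ \hline
\end{tabular}
\end{center}

\section{Discussion}\label{sec:discussion}

A population which follows a moving season does not carry its ESS along unchanged. Three consequences seem biologically relevant.

First, an advancing season produces synchrony. Waves of arrivals can appear in a single population, with one
heritable trait and a single-peaked risk. The size of the leading wave is set by the speed of the change relative to the
mutational step, and by the strength of competition.

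Second, the cost of adaptation depends on the direction. Competition already favours moving earlier, and under the hypotheses of
Theorem~\ref{th:slow} a slow advance is followed almost for free. For hard disturbances ($p=0$), identity \eqref{eq:rest} below and (C2)
give $1/\lambda=a+v(T)\le1+a$, so no cascade has a lower average fitness than the ESS. A slow retreat has the quadratic cost familiar from
models with a moving optimum. This complements the finding of \cite{BZA} that a population which does not adapt
suffers from a large delay of the disturbance and profits from a large anticipation.

Third, a constant average fitness is not evidence that the population is unaffected. In a slowly advancing season the
leading cohorts have mass of order $c^2$, while fitness changes only by $O(c^6)$.

The results have limits. Theorem~\ref{th:cohort} concerns all solutions, but the other theorems describe the states in which
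a population can remain. We have not proved that these states attract other solutions, so persistent oscillations are not excluded.
Uniqueness of the cascade is proved only for $c>c_*$ and in the setting of Proposition~\ref{pro:uniform}.
A cohort at the trailing end of the season is held there by the boundary condition, and should be read as a part of the
population which fails to keep pace. Finally, the population is infinite and asexual, and fitness is averaged over the date of the
disturbance as in \cite{BZA}.

\section{Proofs}\label{sec:proofs}

We denote by $C$ positive constants, which may change from line to line. They may depend on $c,p,f,T$ and on an upper bound for $a$,
but not on $\eps$ or on the solution. Except in the next proof, we assume $\eps\le\min\{1,T\}$, and we put $t_\eps:=\lceil T/\eps\rceil$.

\begin{proof}[Proof of Proposition~\ref{pro:exist}]
Let $G$ be the inverse of $1-\eps^2\partial_y^2+c\eps\partial_y$ with the boundary conditions of \eqref{eq:pde}. It preserves mass and has a
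continuous, strictly positive kernel. Let $\mathcal K$ be the closure in $C([0,T])$ of the image under $G$ of the probability densities.
It is compact and convex, and its elements are probability densities with a common positive lower bound. The map
\begin{equation}\label{eq:schauder}
n\longmapsto G\big(\phi_n\,n/\Lambda(n)\big)
\end{equation}
is continuous from $\mathcal K$ to itself. By Schauder's theorem it has a fixed point, which is a stationary solution.
The other statements follow from Definition~\ref{def:sust} and the weak compactness of the set of strategies.
\end{proof}

For a solution $n$ put $Z:=\eps\,\partial_y\log n-c/2$. Then \eqref{eq:pde} becomes
\begin{equation}\label{eq:log}
\partial_t\log n=\eps\,\partial_yZ+Z^2+v-b,\qquad Z(t,0)=Z(t,T)=c/2 .
\end{equation}

\begin{lem}\label{lem:apriori}
Let $n$ be a solution of \eqref{eq:pde}.
\begin{enumerate}
\item If an interval $J\subseteq[0,T]$ with $|J|\ge\eps$ has mass at least $m$ at time $t$, and $j=\lceil|J|/\eps\rceil$,
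then $n(t+j,\cdot)\ge me^{-Cj}$ on $J$. In particular $n\ge e^{-C/\eps}$ for $t\ge t_\eps$.
\item If $v\le V$ during $[t,t+1]$, then $n(t+1,\cdot)\le Ce^V/\eps$.
\item The average of $1/\Lambda(n(t))$ over any interval of length at least $1/\eps$ in $[t_\eps,\infty)$ is at most $C$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $S$ be the time-one map of \eqref{eq:pde} without the term $(v-1)n$. In the variable $y/\eps$, it is the transition operator of a
Brownian motion with fixed variance and drift, reflected in an interval of length at least $1$. By the usual heat kernel bounds, its
kernel in the variable $y$ is at most $C/\eps$ everywhere, and at least $1/(C\eps)$ at distances up to $2\eps$. By comparison,
$e^{-1}Sn(t)\le n(t+1)\le e^VSn(t)$. This gives (2).

For (1), divide $J$ into $j$ equal cells, whose length lies in $[\eps/2,\eps]$. One of them has mass at least $m/j$. If a cell has mass $M$,
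then one unit of time later the density is at least $M/(C\eps)$ on that cell and its neighbours, and each of these has mass at
least $M/(2C)$. Now iterate $j$ times.

For (3), integrating \eqref{eq:log} in $y$ gives
\[
\frac{\mathrm d}{\mathrm dt}\int_0^T\log n\ \ge\ \int_0^Tv-bT\ \ge\ \frac{e^{-a}\int_0^T(p+qD)}{\Lambda(n(t))}-bT .
\]
For $t\ge t_\eps$ we have $-C/\eps\le\int_0^T\log n\le T\log(1/T)$, by (1) and Jensen's inequality. It remains to integrate in time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cohort}]
We compare the growth of two exponential moments. The first one sees the extreme early tail of the population, and the second one sees its earliest
macroscopic part.

Choose $\eta\in(0,1-m)$ and $\theta\in(0,c/2)$ so small that, with $\beta:=e^{a\eta}B(am)$,
\begin{equation}\label{eq:choice}
\beta(1+2c\theta)<b .
\end{equation}
Let $R\ge4/c$ and $\ell:=R\eps/2$, with $\eps$ so small that $2\ell<T$. Suppose that during $[t_0,t_0+L/\eps]$ every interval of length $2\ell$ has mass at
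most $m$. In this proof $C$ does not depend on $R$ or $L$.

Define $\xi$ by $\xi(0)=0$ and $\xi'(y)=\min\{1,\,cy/(2\eps),\,c(T-y)/(2\eps)\}$. For $\alpha\in\{\theta,c/2\}$ put
\[
M_\alpha:=\int_0^Te^{-\alpha\xi/\eps}n\in[e^{-\alpha T/\eps},1],\qquad
\av g_\alpha:=\frac1{M_\alpha}\int_0^Tg\,e^{-\alpha\xi/\eps}n .
\]
Since $\xi'$ vanishes at both ends, integration by parts leaves no boundary terms, and
\[
\frac{\mathrm d}{\mathrm dt}\log M_\alpha=\av{v-1+E_\alpha}_\alpha,\qquad
E_\alpha:=\alpha^2(\xi')^2-c\alpha\xi'-\alpha\eps\xi'' .
\]
On the three pieces of $\xi'$, the quantity $\eps\xi''$ equals $c/2$, $0$ and $-c/2$. Hence
\begin{equation}\label{eq:E}
E_\theta\ge-2c\theta,\qquad E_{c/2}\le-\frac{c^2}4+\frac{c^2}2\,\mathbf 1_{\{y>T-2\eps/c\}} .
\end{equation}

At a given time, let $y_*$ be the date such that $[0,y_*]$ has mass $\eta$. Since $1-\eta>m$, we have $y_*<T-2\ell$. The interval
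$J:=(y_*+\ell,T]$ therefore contains $(T-2\eps/c,T]$, and $\xi\ge\xi(y_*)+\ell-2\eps/c$ on $J$. As $M_\alpha\ge\eta e^{-\alpha\xi(y_*)/\eps}$,
\begin{equation}\label{eq:tail}
\av{\mathbf 1_J}_\alpha\le\delta:=\eta^{-1}e^{-\theta(R/2-2/c)}\qquad\text{for }\alpha\in\{\theta,c/2\}.
\end{equation}
Let $H_*(y):=H(\min\{y,y_*\})$, which is nondecreasing and at most $e^a$. We have $\phi_n\le H_*+C\ell$ outside $J$, and $\phi_n\le1$ on $J$. Thus
\[
\av{\phi_n}_{c/2}\le\av{H_*}_{c/2}+C\ell+\delta\le\av{H_*}_\theta+C\ell+\delta .
\]
The last step is Chebyshev's integral inequality, since the ratio $e^{-(c/2-\theta)\xi/\eps}$ of the two weights is nonincreasing.

In the other direction, $\phi_n\ge H_*/\beta$ on $[0,y_*]$. On $I:=[y_*,y_*+\ell]$ we have $\phi_n\ge H(y_*)e^{-s}$, and the average of
$e^{-s}$ over $I$ with respect to $n$ is $e^{-a\eta}/B(a\int_In)\ge1/\beta$. By Chebyshev's inequality again, the nonincreasing weight
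$e^{-\theta\xi/\eps}$ can only increase this average. Therefore $\beta\av{\phi_n}_\theta\ge\av{H_*}_\theta-e^a\delta$. Combining the two bounds,
\begin{equation}\label{eq:compare}
\av v_{c/2}\le\beta\av v_\theta+C(\ell+\delta)/\Lambda(n(t)).
\end{equation}

Now average over $[t_0+t_\eps,t_0+L/\eps]$, with $L$ large. The averages of $\frac{\mathrm d}{\mathrm dt}\log M_\alpha$ are $O(1/L)$. By \eqref{eq:E} and
\eqref{eq:tail}, the average of $\av v_{c/2}$ is at least $b-C(\delta+1/L)$, and that of $\av v_\theta$ is at most $1+2c\theta+C/L$.
From \eqref{eq:compare} and Lemma~\ref{lem:apriori}(3) we get
\[
b\le\beta(1+2c\theta)+C(\ell+\delta+1/L).
\]
This contradicts \eqref{eq:choice} if we take first $R$ and $L$ large and then $\eps$ small.
\end{proof}

In the next three lemmas $\mu$ is a sustainable strategy, $n_i$ is as in Definition~\ref{def:sust}, and $s_i,H_i,v_i$ are the functions associated with $n_i$.
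We write $\eps$ for $\eps_i$, and we put $\lambda:=\Lambda(\mu)$ and $v:=\phi_\mu/\lambda$.
We have $\Lambda(n_i(t))\to\lambda$ uniformly in $t\le L_i$, so $\lambda>0$ by Lemma~\ref{lem:apriori}(3). Consequently the $v_i$ are uniformly
bounded, and
\begin{equation}\label{eq:sup}
n_i\le C/\eps\qquad\text{for }1\le t\le L_i .
\end{equation}
Moreover, uniformly in $t$, we have $H_i\to H$ uniformly on $[0,T]$, and $s_i\to s$ and $v_i\to v$ at every date which is not an atom of $\mu$.

\begin{lem}\label{lem:rest}
We have
\begin{equation}\label{eq:rest}
v(y)+s(y)=\frac1\lambda\Big(p+\int_0^yk(s)f\Big)\qquad\text{for all }y\in[0,T].
\end{equation}
For any strategy with $\lambda=\Lambda(\mu)>0$, this identity has the following consequences.
\begin{enumerate}
\item On an interval without mass, $v$ is absolutely continuous and $v'=k(s)f/\lambda\ge0$.
\item At an atom $y$ of mass $\sigma/a$, we have $v(y-)=B(\sigma)>1$ and $v(y)=B(\sigma)-\sigma<1$.
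\item At any other point $y$ of $\supp(\mu)$, we have $v(y-)=v(y)=1$.
\end{enumerate}
\end{lem}

\begin{proof}
Call $w$ the right-hand side of \eqref{eq:rest}, and define $w_i$ in the same way. Take a smooth $\chi$ with $\chi'$ compactly supported in $(0,T)$. Multiplying
\eqref{eq:pde} by $\chi$ and integrating, we find that $\int_0^1\!\int_0^T\chi\,(v_i-1)n_i\dd y\dd t\to0$. By \eqref{eq:primitive},
$a_i(v_i-1)n_i$ is the derivative of $w_i-v_i-s_i$, which vanishes at $0$ and at $T$. Hence $\int\chi'(w-v-s)=0$. So \eqref{eq:rest}
holds almost everywhere, and on $[0,T)$ by right-continuity. At $T$ it is the definition of $\lambda$.

Statement (1) is immediate. At an atom, $v(y)=e^{-\sigma}v(y-)$ by \eqref{eq:phi} and $v(y)=v(y-)-\sigma$ by \eqref{eq:rest}, which gives (2).
Let $s^{\rm cont}$ be the continuous part of $s$. By \eqref{eq:phi}, the nonatomic part of the measure $\mathrm dv$ is
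$-v\dd s^{\rm cont}+\lambda^{-1}k(s)f\dd y$. Comparison with \eqref{eq:rest} shows that $v=1$ almost everywhere with respect to $\mathrm ds^{\rm cont}$.
Thus the points $z$ with $v(z)\le1\le v(z-)$ are dense in $\supp(\mu)$. Since $v$ is continuous at every point which is not an atom, (3) follows.
\end{proof}

The same computation of the jumps shows that (C1) implies \eqref{eq:rest}, so the lemma also applies to cascades.

\begin{lem}\label{lem:lower}
We have $v\le b$ on $[0,T]$. There is a Lipschitz function $U\le0$ on $[0,T]$ which vanishes on $\supp(\mu)$ and satisfies
$|U'-c/2|\le\sqrt{b-v}$ almost everywhere. If $c>0$, then $v(T)\le1$.
\end{lem}

\begin{proof}
Let $U_i$, $\bar Z_i$ and $\bar v_i$ be the averages of $\eps\log n_i$, $Z_i$ and $v_i$ over $t\in[t_\eps,L_i]$, so that $\bar Z_i=U_i'-c/2$.
At these times $-C\le\eps\log n_i\le o(1)$, by Lemma~\ref{lem:apriori}(1) and \eqref{eq:sup}. Since $\eps L_i\to\infty$, averaging \eqref{eq:log} and using
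Jensen's inequality gives, uniformly in $y$,
\begin{equation}\label{eq:riccati}
\eps\bar Z_i'+\bar Z_i^2\le b-\bar v_i+o(1),\qquad \bar Z_i(0)=\bar Z_i(T)=c/2 .
\end{equation}
For large $i$, we have $\bar Z_i'<0$ wherever $|\bar Z_i|\ge\sqrt b+1$. The value at $0$ then prevents $\bar Z_i$ from reaching $\sqrt b+1$, and
the value at $T$ prevents it from reaching $-\sqrt b-1$. So, along a subsequence, $U_i$ converges uniformly to a Lipschitz function $U\le0$, and
$\bar Z_i\to U'-c/2$ weakly in $L^2$. The term $\eps\bar Z_i'$ tends to $0$ as a distribution. By weak lower semicontinuity,
$(U'-c/2)^2\le b-v$ almost everywhere. It follows that $v\le b$ everywhere, because $v$ is right-continuous and $v(T)\le v(T-)$.

Let $y\in\supp(\mu)$ and $\delta>0$. For large $i$, the mass of $[y-\delta,y+\delta]\cap[0,T]$ under $n_i(t)$ has a positive lower bound which is independent of $i$ and $t$.
Lemma~\ref{lem:apriori}(1) gives $U(y)\ge-C\delta$. Hence $U(y)=0$.

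Finally, let $c>0$ and suppose that $v(T)=e^{-a}H(T)/\lambda>1$. Since $v_i\ge e^{-a_i}H_i/\Lambda(n_i)$, there are $\eta,\delta>0$ such that
$\bar v_i\ge1+2\eta$ on $[T-\delta,T]$ for large $i$. On this interval, \eqref{eq:riccati} gives $\eps\bar Z_i'\le-\eta$ wherever $\bar Z_i\ge c/2$.
Going backwards from $T$, we obtain $\bar Z_i(T-\delta)\ge\eta\delta/\eps$. This contradicts the bound on $\bar Z_i$.
\end{proof}

\begin{lem}\label{lem:upper}
\begin{enumerate}
\item If $c>0$ and $y:=\min\supp(\mu)<T$, then $v(y-)\ge b$.
\item Let $c>0$, and let $x<y<T$ be points of $\supp(\mu)$ with $\mu((x,y))=0$ and $v(y-)<b$. Then $\int_x^yP(v)\ge0$.
\item If $c<0$ and $\sup_{[0,T]}v<b$, then $\mu=\delta_0$.
\end{enumerate}
\end{lem}

\begin{proof}
Since the $s_i$ are monotone, we have $\limsup_iv_i(t_i,z_i)\le v(z-)$ whenever $z_i\to z$ and $t_i\le L_i$. By compactness, if $g$ is continuous
and $g(z)>v(z-)$ on a closed interval, then $g-v_i$ has a positive lower bound on that interval, uniformly in $t$ and in large $i$.

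We regard $n_i$ as a solution of the linear equation $\mathcal L_in_i=0$, where
$\mathcal L_i:=\partial_t-\eps^2\partial_z^2+c\eps\partial_z-(v_i-1)$. For a smooth $W(z)$ and a constant $\eta$,
\begin{equation}\label{eq:barrier}
\mathcal L_i\,e^{W/\eps-\eta t}=\big(b-v_i-(W'-c/2)^2-\eps W''-\eta\big)\,e^{W/\eps-\eta t}.
\end{equation}
In each case we use the comparison principle for $1\le t\le L_i$, with $C$ as in \eqref{eq:sup}.

(1) Suppose that $v(y-)<b$. The function $v$ is nondecreasing before $y$ and $v(y)\le1$. So there are $z_1\in(y,T)$ and $\eta>0$ such that $v_i\le b-\eta$ on
$[0,z_1]$ for large $i$. By \eqref{eq:barrier},
\[
N(t,z):=\frac C\eps\Big(e^{c(z-z_1)/(2\eps)}+e^{cz/(2\eps)-\eta(t-1)}\Big)
\]
satisfies $\mathcal L_iN\ge0$ there. It dominates $n_i$ at $t=1$ and at $z=z_1$, and $cN-\eps\partial_zN\ge0$ at $z=0$. Hence $n_i\le N$.
Since $\eps L_i\to\infty$, we find that $n_i(L_i,\cdot)\to0$ uniformly near $y$. This contradicts $y\in\supp(\mu)$.

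(2) Suppose that $\int_x^yP(v)<0$. The function $v$ is continuous and nondecreasing on $(x,y)$, and $v(y)\le v(y-)<b$. We can therefore choose
$z_0\in(x,y)$ close to $x$, $z_1\in(y,T)$ close to $y$, $\eta>0$ and a smooth $g$, such that
\[
v(z-)<g(z)\le b-\eta\ \text{ on }[z_0,z_1],\qquad\int_{z_0}^yP(g)<0 .
\]
Put $W(z):=\int_{z_0}^zP(g)$. By \eqref{eq:barrier}, $\mathcal L_ie^{W/\eps}=(g-v_i-\eps W'')e^{W/\eps}\ge0$ for large $i$.
With $N$ as in (1), the function $N+(C/\eps)e^{W/\eps}$ is a supersolution on $[z_0,z_1]$, and it dominates $n_i$ at $t=1$, at $z_0$ and at $z_1$.
Since $W(y)<0$, we reach the same contradiction.

(3) Fix $z_0\in(0,T)$. For some $\eta>0$ and large $i$ we have $v_i\le b-\eta$ on $[z_0,T]$. The function
\[
N(t,z):=\frac C\eps\Big(e^{c(z-z_0)/(2\eps)}+e^{c(z-T)/(2\eps)-\eta(t-1)}\Big)
\]
is a supersolution there. It dominates $n_i$ at $t=1$ and at $z_0$, and $\eps\partial_zN-cN\ge0$ at $T$.
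Taking $t=L_i$ we obtain $\mu((z_0,T])=0$, and $z_0$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:advance}]
\emph{Part (1).} Let $\mu$ be sustainable. Lemma~\ref{lem:lower} gives (C2), and Lemma~\ref{lem:rest} gives (C1) at every atom.
Let $y_1:=\min\supp(\mu)$. Lemma~\ref{lem:upper}(1) gives (C3). Thus either $y_1=T$ or $v(y_1-)>1$, and in both cases $y_1$ is an atom.

Suppose that $y_j$ is an atom and that $\mu((y_j,T])>0$. Since $v(y_j)<1$ and $v$ is right-continuous, Lemma~\ref{lem:rest} shows that a right
neighbourhood of $y_j$ contains no other point of the support. Let $y_{j+1}$ be the next one. The function $U$ vanishes at $y_j$ and at $y_{j+1}$, and
$U'\ge P(v)$. Hence $\int_{y_j}^{y_{j+1}}P(v)\le0$, and Lemma~\ref{lem:upper}(2) completes (C4).
The point $y_{j+1}$ is again an atom. This is clear if $y_{j+1}=T$ or $v(y_{j+1}-)=b$. Otherwise the integral vanishes, while $P(v)<0$ near
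$y_j$, and this forces $v(y_{j+1}-)>1$.

We must show that the construction stops. Between $y_j$ and $y_{j+1}$ the function $v$ rises from $B(\sigma_j)-\sigma_j<1$ to $B(\sigma_{j+1})>1$, and
$v'$ is a constant multiple of $f$. In particular $y_j<\tu$ and $y_{j+1}>\tl$. If $z_j$ is the intermediate point where $v=1$, then $z_j\in(\tl,\tu)$, and a change of variables gives
\begin{equation}\label{eq:balance}
\frac{A(B(\sigma_{j+1}))}{A(B(\sigma_j)-\sigma_j)}
=\frac{\int_{z_j}^{y_{j+1}}P(v)f}{\int_{y_j}^{z_j}|P(v)|f}\,.
\end{equation}
By (C4), the ratio on the right with the factors $f$ removed is at most $1$, and it equals $1$ unless $\sigma_{j+1}=\sigma_c$ or $y_{j+1}=T$.

Suppose that there are infinitely many $y_j$. Then $\sum\sigma_j\le a$, so $\sigma_j\to0$ and equality holds in (C4) for large $j$.
Also, for large $j$, the density $f$ is positive and monotone on $[y_j,\sup_ly_l)$. We have $A(1+u)=u^2/(2c)+O(|u|^3)$ and $B(\sigma)=1+\sigma/2+O(\sigma^2)$.
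Hence $A_j:=A(B(\sigma_j))$ is comparable to $\sigma_j^2$, and \eqref{eq:balance} yields
\begin{equation}\label{eq:product}
A_{j+1}\ge(1-C\sigma_j)\,\min\Big\{1,\frac{f(y_{j+1})}{f(y_j)}\Big\}\,A_j .
\end{equation}
The product of the factors $1-C\sigma_j$ over large $j$ is positive. If $f$ is nondecreasing on the interval above, then $\sigma_j$ stays away from $0$, which is absurd.
If $f$ is nonincreasing there, then $\sigma_j^2\ge\kappa f(y_j)$ for some $\kappa>0$. But in this case, for large $j$,
\[
\frac{\sigma_j}3\le1-v(y_j)\le\frac1\lambda\int_{y_j}^{y_{j+1}}f\le\frac T\lambda f(y_j),
\]
and again $\sigma_j$ stays away from $0$. So $\mu$ is a cascade.

\emph{Part (3).} If $y_j>0$, then $B(\sigma_j)=v(y_j-)\le b$, that is, $\sigma_j\le\sigma_c$. If $y_1<T$, then $\sigma_1\ge\sigma_c$ by (C3).
If $c>c_*$, then $\sigma_c>a$, so $y_1=T$. If $c<c_*$, then $y_1=T$ would give $a=\sigma_1\le\sigma_c<a$.

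\emph{Part (2).} Let $\mu$ be a nondegenerate cascade with fitness $\lambda$. By (C1), $\lambda=\phi_\mu(y_1-)/B(\sigma_1)<1$.
We first claim that any cascade $\nu$ with the same fitness $\lambda$, for any competition parameter $\alpha$, satisfies $\alpha=a$ and $\nu=\mu$.

Suppose that the pairs $(y_l,\sigma_l)$ of the two cascades agree for $l<j$. Let $\tilde v$ be the function $e^{-s}H/\lambda$ computed with these
$j-1$ cohorts only. It is continuous and nondecreasing from $y_{j-1}$ on (from $0$, if $j=1$). For $j\ge2$, conditions (C1) and (C2) show that each cascade has a $j$-th cohort
if and only if $\tilde v(T)>1$. Suppose that the two $j$-th cohorts have different dates $y<y'$. Then $y<T$ and $1<\tilde v(y)\le\tilde v(y')\le b$.
If $j=1$, (C3) gives $\tilde v(y)=b$. If $j\ge2$, then $\int_{y_{j-1}}^yP(\tilde v)<\int_{y_{j-1}}^{y'}P(\tilde v)\le0$, and (C4) gives $\tilde v(y)=b$.
So $\tilde v=b$ on $[y,y']$, and $f$ vanishes almost everywhere on this interval. Neither $y$ nor $y'$ lies in $(\tl,\tu)$, which contradicts
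nondegeneracy. Thus the dates agree, and by (C1) so do the values of $\sigma_j$. Since $\alpha=\sum\sigma_j$, the claim follows by induction.

Now choose $0<a'<a''$ with $B(a')<\min\{b,1/\lambda\}$ and $a''>1/\lambda$. Consider the map of $\mathcal K\times[a',a'']$ into itself defined as follows.
The first component of the image of $(n,\alpha)$ is \eqref{eq:schauder}, and the second is the point of $[a',a'']$ closest to
$\alpha+\Lambda(n)-\lambda$. Both are computed with competition $\alpha$. By Schauder's theorem there is a fixed point $(n_\eps,\alpha_\eps)$,
and $n_\eps$ is a stationary solution for the competition $\alpha_\eps$.

If $\alpha_\eps=a''$, then $\lambda\le\Lambda(n_\eps)\le1/a''$, which is false. If $\alpha_\eps=a'$ along a sequence $\eps\to0$, then $\Lambda(n_\eps)\le\lambda$.
But in this case parts (1) and (3) give $n_\eps\to\delta_T$, whose average fitness is $1/B(a')>\lambda$. Hence, for small $\eps$, we have $a'<\alpha_\eps<a''$, and so
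$\Lambda(n_\eps)=\lambda$. By part (1), every limit point of $(n_\eps,\alpha_\eps)$ gives a cascade with fitness $\lambda$. By the claim,
$(n_\eps,\alpha_\eps)\to(\mu,a)$, so $\mu$ is sustainable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:retreat}]
A sustainable strategy $\mu$ exists by Proposition~\ref{pro:exist}. Suppose that it has an atom $y>0$. Then $v>1$ on a left neighbourhood of $y$. If $c=0$, this contradicts
$v\le b=1$. If $c<0$, then $U'\le c/2+\sqrt{b-v}<0$ on that neighbourhood, which contradicts $U\le0=U(y)$. Hence $v$ is continuous on $[0,T]$.
If $\sigma>0$, Lemma~\ref{lem:rest}(2) gives $p/\lambda=B(\sigma)$, and in particular $p>0$.

If $\sigma=a$, then $v(T)=e^{-pa}B(a)/p$, and the inequality $v(T)\le b$ reads $\Theta\ge\Psi(a)$.

Let $\sigma<a$, and let $y_-$ and $y_+$ be the extreme points of the support of the nonatomic part of $\mu$. The function $v$ equals $1$ on this support and is
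nondecreasing on each complementary interval. So it is nondecreasing on $[0,T]$, and equals $1$ on $[y_-,y_+]$. Moreover $v(T)=b$. For $c<0$ this follows from
Lemma~\ref{lem:upper}(3), and for $c=0$ from $1\le v(T)\le b$. Now apply \eqref{eq:rest} on three intervals. On $[0,y_-]$, the function $v$ rises from $pe^{-\sigma}/\lambda$ to $1$.
On $[y_-,y_+]$, the function $s$ is absolutely continuous and $s'=k(s)f/\lambda$. On $[y_+,T]$, the function $v$ rises from $1$ to $b$. This gives \eqref{eq:retreat}.
The three increments of $D$ add up to $1$, and $1+pe^{-\sigma}h(\sigma)=e^{-p\sigma}h(\sigma)$, so
\[
\Gamma(\sigma)+h(\sigma)\big(e^{-p\sigma}/\lambda-1\big)=\Theta .
\]
If $\sigma=0$, this says that $1/\lambda=1+q\Theta$, and $p/\lambda=v(0)\le1$ gives $p\Theta\le1$. If $0<\sigma<a$, it says that $\Psi(\sigma)=\Theta$.

Clearly $\Psi(0)=1/p$. From $k+k'=qe^{-ps}$ and $pk+k'=pqe^{-s}$ we obtain, for $\sigma>0$,
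\[
\Psi'(\sigma)=h(\sigma)e^{-p\sigma}\Big(q\,h(\sigma)\big(1-B(\sigma)e^{-\sigma}\big)+\frac{B'(\sigma)}p\Big)>0 .
\]
Hence the cases $\sigma=0$, $0<\sigma<a$ and $\sigma=a$ lead to the three disjoint ranges of $\Theta$ in the statement. The parameters
therefore determine $\sigma$ and $\lambda$, and then \eqref{eq:retreat} determines $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:uniform}]
Since $P$ is strictly convex and $P(1)=0$, we have $A(1-u)<A(1+u)$ for $0<u\le b-1$. Also $1-(B(\sigma)-\sigma)<B(\sigma)-1$.
So $0<A(B(\sigma)-\sigma)<A(B(\sigma))$ for $0<\sigma\le\sigma_c$, and the sequence is well defined and decreasing.
If its sum were finite, it would satisfy \eqref{eq:product} without the factor involving $f$, and so it could not tend to $0$.

In a cascade, $v(y_1-)>0$ gives $y_1>\tl$. Thus $\sigma_1=\sigma_c<a$ and $K\ge2$. Suppose that $\sigma_j=\sigma_j^*$ and $j<K$.
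In \eqref{eq:balance}, $f$ equals its maximum throughout the denominator. Hence $\sigma_{j+1}\le\sigma_{j+1}^*<\sigma_c$, with
$\sigma_{j+1}=\sigma^*_{j+1}$ if $y_{j+1}<\tu$, and in particular if $j+1<K$. This identifies $K$ and all the $\sigma_j$.
If $\sigma_K<\sigma_K^*$, then $y_K\ge\tu$, so $v(T)=B(\sigma_K)-\sigma_K$. Since $k\equiv1$, identity \eqref{eq:rest} at $T$ gives the value of $\lambda$.
The cascade is nondegenerate, because only the first cohort has $v(y_j-)=b$. It is therefore determined by $\lambda$, by the claim in the proof of
Theorem~\ref{th:advance}(2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:slow}]
In this proof all constants are independent of $c$ and $j$, and we omit the index $c$ from $K_c$ and $\lambda_c$.

\emph{Step 1: convergence.} By (C2), $\lambda\ge\phi_{\mu_c}(T)\ge e^{-a}$. Every weak limit point of $\mu_c$ thus has positive average fitness, and satisfies
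\eqref{eq:rest} and $v\le1$. These are the only properties used in the proof of Theorem~\ref{th:retreat} when $c=0$. Hence $\mu_c$ converges to the ESS and
$\lambda\to\lambda_0$. Since $a<a_M$, we have $\lambda_0>p$. So for small $c$ we have $p/\lambda<1$, whence $y_1>\tl$ and
$\sigma_j\le\sigma_1=\sigma_c\le c^2/2$ for all $j$. In particular $K\to\infty$.

\emph{Step 2: the recursion.} Define $x_j\in(0,1]$ by $B(\sigma_j)=1+c^2x_j/4$, so that $x_1=1$. Since $A(1+c^2x/4)=c^3\mathcal A(x)/8$, we have
\begin{equation}\label{eq:scaled}
\sigma_j=\frac{c^2x_j}2\big(1+O(\sigma_j)\big),\qquad
A\big(B(\sigma_j)-\sigma_j\big)=\frac{c^3}8\mathcal A(-x_j)\big(1+O(\sigma_j)\big).
\end{equation}
On $[-1,1]$, $\mathcal A(x)$ is comparable to $x^2$. The density $f$ is bounded, and it is bounded below on $[y_j,z_j]\subset[\tl,\tu]$. So \eqref{eq:balance} gives
$x_{j+1}\le Cx_j$ for all $j<K$.

Let $j\le K-2$. Then $[y_j,y_{j+1}]\subset(\tl,\tu)$. On this interval $v'$ is bounded below and $v$ increases by $O(\sigma_j)$, so its length is $O(\sigma_j)$ and
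$f$ varies on it by a factor $1+O(\sigma_j)$. By \eqref{eq:balance},
\[
\mathcal A(x_{j+1})\le\big(1+O(\sigma_j)\big)\mathcal A(-x_j),\qquad\text{with equality if }x_{j+1}<1 .
\]
Since $\mathcal A(-x_j)\le\mathcal A(-1)<\mathcal A(1)$, equality does hold for small $c$. By convexity $x\mathcal A'(x)\ge\mathcal A(x)$, so relative errors
do not increase when $\mathcal A$ is inverted. Therefore
\begin{equation}\label{eq:rec}
x_{j+1}=\Phi(x_j)\big(1+O(c^2x_j)\big),\qquad j\le K-2 .
\end{equation}
For fixed $j$ this gives $x_j\to\Phi^{j-1}(1)$, which is the statement about the masses.

\emph{Step 3: the number of cohorts.} We have $\Phi(x)<x$ on $(0,1]$. From $\mathcal A(x)=x^2/4+x^3/24+O(x^4)$ we get $\Phi(x)=x-x^2/6+O(x^3)$.
Thus $1/\Phi(x)-1/x$ lies between two positive constants, so that $\Phi^j(1)$ is of order $1/j$. By \eqref{eq:rec}, $1/x_{j+1}-1/x_j$ also lies between two positive constants when $c$ is small.
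Hence $x_j$ is comparable to $1/j$ for $j\le K-1$, and $x_K\le C/K$. By \eqref{eq:rec} and \eqref{eq:scaled},
\[
\log\frac{x_j}{x_{j+1}}=\frac{x_j}6+O(x_j^2+\sigma_j)=\frac{\sigma_j}{3c^2}+O(j^{-2}+\sigma_j).
\]
We sum over $j\le K-2$ and use $\sum_{j\le K}\sigma_j=a$ and $\sigma_{K-1}+\sigma_K\le c^2$. This gives $\log(1/x_{K-1})=a/(3c^2)+O(1)$, which is the
estimate for $\log K$.

\emph{Step 4: the fitness.} Put $s_0:=0$ and $s_j:=\sigma_1+\dots+\sigma_j$. On each interval without mass we have $f=\lambda h(s)v'$. Summing over these
intervals and using $\int_0^Tf=1$, we find
\[
\frac1\lambda=\frac{1-p/\lambda}q+\sum_{j=1}^KQ_j-(1-v(T))h(a),
\]
where $Q_j:=(B(\sigma_j)-1)h(s_{j-1})+(1+\sigma_j-B(\sigma_j))h(s_j)$.
Since $B(\sigma)=1+\sigma/2+\sigma^2/12+O(\sigma^4)$, Taylor's formula gives
\[
Q_j=\int_{s_{j-1}}^{s_j}h+\frac{\sigma_j^3}{12}(h''-h')(s_{j-1})+O(\sigma_j^4).
\]
We have $\sigma_j\le Cc^2/j$, and $0\le1-v(T)\le\sigma_K\le C/K=O(c^8)$. Solving for $1/\lambda$, we obtain
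\[
\frac1\lambda=1+q\Gamma(a)+\frac q{12}\sum_{j=1}^K\sigma_j^3\,(h''-h')(s_{j-1})+O(c^8).
\]
For fixed $j$, we have $s_{j-1}\to0$ and $\sigma_j^3/c^6\to\Phi^{j-1}(1)^3/8$. Moreover $h'(0)=0$ and $h''(0)=p/q$. By dominated convergence,
$c^{-6}(1/\lambda-1/\lambda_0)\to p\zeta/96$.
\end{proof}

\end{document}
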